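# Full Bayesian models for moving-window density estimation: an impossibility theorem and two constructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hjort (1996) proposed density estimators that apply Bayes' theorem separately in a window around each point, and raised the problem of finding a full Bayesian model for them. We show that it is decisive whether the prior may depend on the sample size $n$.

(1) Consider a fixed prior on positive continuous densities, subject to a mild moment bound. Suppose that for all large $n$ its posterior mean is computed, up to normalisation, from the data in a window of fixed width, by a rule that slides unchanged across a cube ten windows wide. Then the prior fixes the shape of the density on that cube, and nothing is learnt about it. The rule may be nonlinear and may change with $n$, and the dimension is arbitrary.

(2) For each single $n$, and for a grid of windows whose kernel weights sum to one, there is a proper prior whose posterior is exactly the product of Hjort's local posteriors.

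(3) On the circle there are priors of the kind considered in (1), one for each $n$, whose posterior means are explicit moving-window estimators. They attain the minimax sup-norm rate for positive Hölder densities of any given order.

**Key words:** *Bayesian density estimation; Lévy process; local likelihood; moment problem; sufficientness postulate; Titchmarsh convolution theorem*

## 1. Introduction and summary.

Johnson (1932) asked which priors let the predicted probability of a cell depend only on the sample size and the count in that cell, and found the Dirichlet distributions. Density estimators rarely use fixed cells. They place a window around the point of interest and move it along. It is natural to ask which priors behave in the same way.

The question arises concretely in Sections 6 and 7 of Hjort (1996). For each $x$ he takes a local model $f(t,\theta)$, a local prior for $\theta$, and the local likelihood
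$$L_n(x,\theta)=\prod_{i=1}^n f(x_i,\theta)^{\bar K((x_i-x)/h)}\exp\Bigl\{-n\int \bar K((t-x)/h)f(t,\theta)\,dt\Bigr\},\tag{1.1}$$
where $\bar K(0)=1$; see also Hjort and Jones (1996). The estimate is the local posterior mean of $f(x,\theta)$. His Section 8.5 calls for a stochastic model of the whole curve to go with these local ones. We ask whether such a model can reproduce the local calculations.

**1.1. The present article.** Section 2 states the main result, which Section 3 proves. Under a fixed regular prior, in the sense of Section 2.1, a moving-window Bayes estimate cannot learn the shape of the density. This concerns all rules with bounded windows, so no other choice of local model or local likelihood can help. Section 4 gives two constructions showing that the obstruction disappears when the prior depends on $n$. Section 5 shows that the windows must really move, and that finitely many sample sizes do not suffice for the negative result.

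**1.2. The main ideas.** Two observations too far apart to influence each other can still both influence the estimate at points between them. Since the estimate integrates to one, the product of their influences must integrate to zero. The influences can have either sign, and with a fixed grid they can indeed cancel.

To exclude cancellation for moving windows, we extend the rule from data sets to arbitrary finite measures, and apply it to measures on which translations act simply. The vanishing integral becomes a sum of convolutions. Titchmarsh's theorem, applied to a leading term, then shows that the range of influence is at least twice itself.

**1.3. Other work.** For Johnson's postulate and its descendants see Zabell (1982), Lo (1991) and Fortini and Petrone (2025).

The closest negative results concern rules that are linear in the data. West (1991) showed that marginalisation consistency forces a kernel estimator to have a double exponential kernel, and Battiston and Cappello (2025) have a related result for recursive kernel estimators. Sariev and Savov (2024, Theorem 3.10), building on Berti et al. (2023), proved that an exchangeable urn scheme with additive, absolutely continuous reinforcement must be based on a fixed partition. These results do not apply to nonlinear rules, such as Hjort's estimators with local slope or curvature. Theorem 1 assumes no functional form, at the price of regularity conditions on the prior. Hilbert (2026) and Christensen et al. (2026) take another route, and study kernel prediction rules without requiring exchangeability.

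Locality in our sense is the fixed sample size version of the Markov property of Ripley and Kelly (1977). Baddeley, van Lieshout and Møller (1996) showed that Poisson cluster processes typically lack it.

Three devices in our proof are classical: duplication of the random object, familiar from correlation inequalities; the use of Müntz's theorem for sparse sets of moments; and the choice of a leading term, as in Gauss's lemma on products of polynomials. Precursors of the constructions are noted in Section 4.

## 2. Local and moving-window Bayes estimates.

**2.1. Basic framework.** The sample space $\mathcal X$ is a box in $\mathbb R^d$, bounded or not, or the $d$-dimensional torus. Distances are in the maximum norm. A *data set* $S$ is a finite collection of points, with repetitions allowed, identified with its counting measure. Its size is $|S|$, and $S+u$ is $S$ with the point $u$ added. Write $f^S=\prod_{t\in S}f(t)$.

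A prior is *regular* if the random density $f$ is almost surely continuous and strictly positive, and if for every compact $C\subset\mathcal X$ there is a constant $c$ with
$$\sup_{x\in C}\mathrm E f(x)^k\le(ck^2)^k,\qquad k=1,2,\ldots.\tag{2.1}$$
This holds if $\mathrm E\exp\{\varepsilon f(x)^{1/2}\}$ is bounded on $C$ for some $\varepsilon>0$. A regular prior is *bounded* if $f$ has a nonrandom upper bound on each compact set.

For a regular prior, $m(S)=\mathrm Ef^S$ is finite and positive, and by uniform integrability it is continuous in the data points. The Bayes estimate is
$$\hat f(x\mid S)=m(S+x)/m(S).\tag{2.2}$$
Multiplying these ratios along repeated observations at $x$ shows that (2.1) also holds whenever $\hat f(x\mid S)\le c(|S|+1)^2$ for all $x$ and $S$.

Fix $b>0$. The *window* at $x$ is $\{t:|t-x|\le b\}$. Let $S_x$ be the part of $S$ in this window, translated by $-x$. The Bayes estimate is *local with reach $b$* at sample size $n$ if, for some positive function $g_n$,
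$$\hat f(x\mid S)=\frac{g_n(x,S_x)}{Z_n(S)},\qquad Z_n(S)=\int_{\mathcal X} g_n(t,S_t)\,dt,\tag{2.3}$$
for all $x$ and all $S$ of size $n$. The divisor is allowed because local likelihood estimates do not usually integrate to one.

The estimate has *moving-window form* on $D\subset\mathcal X$ if, in addition,
$$g_n(x,A)=f_0(x)\Psi_n(A)\quad\text{for }x\in D.\tag{2.4}$$
Here $f_0$ is a fixed positive continuous function on $D$, and $\Psi_n$ is arbitrary. Hjort's local Bayes estimators, once normalised, satisfy (2.3) when the kernel has bounded support. Away from the boundary they satisfy (2.4), with $f_0=1$, when the same local model and local prior are used at each point, in coordinates centred there.

**2.2. The impossibility theorem.** Call a set $\mathcal N$ of sample sizes *ample* if it contains all large $n$, or if the prior is bounded and $\sum_{n\in\mathcal N}1/n=\infty$. Shifting an ample set, or deleting finitely many members, leaves it ample.

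**Theorem 1.** *Let the prior be regular, and let $D$ contain a closed cube of side $20b$. Suppose that for every $n$ in an ample set the Bayes estimate is local with reach $b$ and has moving-window form on $D$. Then $f/f_0$ is almost surely constant on $D$. In particular $\hat f(\cdot\mid S)$ is proportional to $f_0$ on $D$, whatever the data.*

The constant may be random, so the total mass of $D$ can still be learnt. If $D=\mathcal X$, the prior is a point mass. A rule with smaller reach also has reach $b$, so the theorem covers reaches $b_n\le b$ that vary with $n$.

**2.3. Removing data from an identity.** The following lemma is used repeatedly.

**Lemma 1.** *Let $U$ be a compact metric space with a finite measure $\nu$ of full support. Let $G$ be a random positive continuous function on $U$, put $R=\int G\,d\nu$, and let $\Delta$ be a square integrable random variable. Suppose that $\mathrm E\,\Delta G^T=0$ for every data set $T$ in $U$ with $|T|\in\mathcal N$, and that either*

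(i) *$\mathcal N$ contains all large integers and $\mathrm ER^k\le(ck^2)^k$ for all $k\ge1$, or*

(ii) *$\sum_{k\in\mathcal N}1/k=\infty$ and $R$ is bounded.*

*Then $\mathrm E(\Delta\mid G)=0$.*

*Proof.* Take a positive continuous $p$ on $U$ and let $Y=\int pG\,d\nu>0$. By Fubini's theorem, $\mathrm E\,\Delta Y^k=0$ for $k\in\mathcal N$. We claim that the laws of $Y$ weighted by $\Delta^+$ and by $\Delta^-$ coincide.

In case (i), choose $k_0$ so that $\mathcal N$ contains all $k\ge k_0$. The laws of $Y$ weighted by $\Delta^\pm Y^{k_0}$ have the same moments $m_k$, and Cauchy–Schwarz gives $m_k\le(c'k^2)^k$ for $k\ge1$. Hence $\sum m_k^{-1/(2k)}=\infty$, which is Carleman's condition for a measure on the half-line to be determined by its moments. Dividing by $y^{k_0}$ proves the claim.

In case (ii), $Y$ takes values in some interval $(0,a]$. By Müntz's theorem the powers $y^k$, $k\in\mathcal N$, span a dense subspace of the continuous functions on $[0,a]$ that vanish at zero. The claim follows again.

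Thus $\mathrm E\,\Delta\exp(-\int pG\,d\nu)=0$ for all such $p$. Laplace functionals determine the law of a random measure, and the measure $G\,d\nu$ determines $G$. So $G$ has the same law under the two weights. ∎

Throughout, $\tilde f$ denotes an independent copy of $f$, and $\nu$ is Lebesgue measure. Up to bounded nonrandom factors, $G(t)$ will be $f(t)$ or $f(t)\tilde f(t-x)$, or one of these on each of two pieces. Since $\int_Uf\le1$, Jensen's inequality gives
$$\mathrm E\Bigl\{\int_U f(t)\tilde f(t-x)\,dt\Bigr\}^k\le\sup_{t\in U}\mathrm E\tilde f(t-x)^k.$$
So (i) or (ii) holds whenever the prior is regular and $\mathcal N$ is ample.

The typical application is to an identity
$$m(T+A_1)\,m(T+A_2)=m(T+A_3)\,m(T+A_4).\tag{2.5}$$
It says that $\mathrm E\,\Delta(f\tilde f)^T=0$, where $\Delta=f^{A_1}\tilde f^{A_2}-f^{A_3}\tilde f^{A_4}$. If it holds for the data sets $T$ in a cube whose sizes lie in an ample set, it therefore holds for all $T$ in that cube, including the empty one.

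**2.4. Shrinking windows.** When the reach tends to zero there is a short argument, which does not need (2.4).

**Proposition 1.** *Suppose that the Bayes estimate under a regular prior is local with reach $b_n$ for all $n$ in an ample set, and that $b_n\to0$. Then the prior is a point mass.*

*Proof.* Let $\{x,x'\}$ and $\{u,u'\}$ be disjoint. For large $n$ in the ample set, moving an observation from $u$ to $u'$ does not change the ratio of the estimates at $x$ and $x'$. So, for $|T|=n-1$,
$$m(T+u+x)\,m(T+u'+x')=m(T+u+x')\,m(T+u'+x).$$
By Lemma 1 this holds with $T$ empty. Integrating over $u'$ and $x'$ gives $\mathrm Ef(u)f(x)=\mathrm Ef(u)\,\mathrm Ef(x)$. Letting $u\to x$ shows that $f(x)$ has variance zero. ∎

## 3. Proof of the impossibility theorem.

Choose coordinates so that $b=1$ and the cube is centred at the origin $o$. Write $Q_r=\{x:|x|\le r\}$, so that $Q_{10}\subset D$, and let $e$ be the first unit vector. Normalise so that $\Psi_n(\emptyset)=1$.

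**3.1. Filling in the sample sizes.** We first show that, for data sets in $Q_7$, (2.3) holds for every $n\ge1$, with (2.4) valid on $Q_6$.

Let $w_0=9e$, and for $S$ in $Q_7$ put
$$g(x\mid S)=f_0(w_0)\,m(S+x)/m(S+w_0).$$
As a function of $x$ this is proportional to $\hat f(x\mid S)$. It equals $g_n(x,S_x)$ when $|S|=n\in\mathcal N$.

If $u,u'\in Q_7$ lie outside the window at $x$, then $g(x\mid T+u)=g(x\mid T+u')$ whenever $|T|+1\in\mathcal N$. This has the form (2.5), so it holds for all $T$ in $Q_7$. Hence $g(x\mid S)$ depends only on $x$, $|S|$ and $S_x$.

Next let $x\in Q_6$. Let $P$ consist of any fixed number of copies of one of the points $\pm3e$, chosen outside the window at $x$. For $T$ in that window, with $|T|+|P|\in\mathcal N$,
$$g(x\mid T+P)/f_0(x)=g(o\mid T_x+P)/f_0(o).$$
Clear denominators and apply Lemma 1 with $G(t)=f(t)\tilde f(t-x)$ on the window. The identity then holds for all sizes of $T$, which gives (2.4) on $Q_6$. We normalise the new functions $\Psi_n$ as before.

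**3.2. One rule for all sample sizes.** Put $\rho_n=\Psi_{n+1}/\Psi_n$. Let $S$ be a data set of size $n$ in $Q_7$, and let $u,v\in Q_6$ with $|u-v|>1$. Then
$$\frac{m(S+u+v)}{m(S)}=\frac{f_0(u)\Psi_n(S_u)}{Z_n(S)}\cdot\frac{f_0(v)\Psi_{n+1}(S_v)}{Z_{n+1}(S+u)}.$$
The left side is symmetric in $u$ and $v$, so
$$Z_{n+1}(S+u)\,\rho_n(S_u)=Z_{n+1}(S+v)\,\rho_n(S_v).\tag{3.1}$$
Passing through a third point far from both extends (3.1) to all $u,v\in Q_6$.

Let $A$ be a data set in $Q_1$ and let $n>2|A|$. Take $u=6e$, $u'=3e$, $v=-6e$ and $v'=-3e$. Let $T$ consist of $A$ translated by $u$, of $A$ translated by $v$, and of $n-1-2|A|$ points at the origin. No window contains two of $u,u',v,v'$, so the integral in (2.3) gives
$$Z_{n+1}(T+u+v)-Z_{n+1}(T+u'+v)-Z_{n+1}(T+u+v')+Z_{n+1}(T+u'+v')=0.$$
By (3.1), each of the moves $u\to u'$ and $v\to v'$ multiplies $Z_{n+1}$ by $\rho_n(A)$. Hence $\{1-\rho_n(A)\}^2=0$. Thus $\Psi_n(A)$ has one value $\Psi(A)$ for all $n>2|A|$.

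To use this, add a large data set $P$ in $U=\{t\in Q_7:t_1\ge6.5\}$. No window centred in $Q_5$ meets $U$. For $A$, $x$ and $y$ in $Q_5$, and all sufficiently large $|P|$,
$$\frac{m(P+A+x)}{m(P+A+y)}=\frac{f_0(x)\Psi(A_x)}{f_0(y)\Psi(A_y)}.$$
Lemma 1, with $G=f$ on $U$, removes $P$. Writing $\phi=f/f_0$ and $M(A)=\mathrm E\phi^A$, we get
$$M(A+x)/M(A+y)=\Psi(A_x)/\Psi(A_y)\qquad\text{for }A,x,y\text{ in }Q_5.\tag{3.2}$$

Now let $A$ lie in $Q_3$. For large $|P|$, (3.1) shows that the normalising constant of $P+A$ is unchanged when a point of $A$ is moved within $Q_3$. The part of its integral outside $Q_4$ is also unchanged. Therefore
$$I(A)=\int_{Q_4}f_0(x)\Psi(A_x)\,dx$$
depends only on $|A|$. Its second difference in $|A|$ vanishes, as is seen by adding the points $2e$ and $-2e$, which no window contains together. So there is a constant $\tau$ with
$$I(A+u)-I(A)=\tau\qquad\text{for }A,u\text{ in }Q_3.\tag{3.3}$$

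**3.3. Fractional data.** For a finite measure $\mu$ on $Q_5$ define
$$\phi^\mu=\exp\Bigl(\int\log\phi\,d\mu\Bigr),\qquad M(\mu)=\mathrm E\phi^\mu.$$
By Jensen's inequality and (2.1), each moment of $\phi^\mu$ is bounded uniformly over measures of bounded mass. Since $\log\phi$ is continuous, $M$ is finite, positive and weakly continuous.

Put $w=5e$. For $\mu$ on $Q_3$ and $x\in Q_4$ define
$$\psi(x\mid\mu)=M(\mu+x)/M(\mu+w).$$
By (3.2), $\psi(x\mid A)=\Psi(A_x)$ for data sets $A$.

Let $H$ be the set of $y\in Q_1$ such that $\Psi(A+y)\ne\Psi(A)$ for some data set $A$ in $Q_1$. These are the positions in the window at which an observation can matter. Our aim is to show that $H$ is empty.

**Lemma 2.** *The following hold for every finite measure $\mu$ on $Q_3$ and all $u,v\in Q_3$.*

(a) $\psi(u\mid\mu)\,\psi(v\mid\mu+u)=\psi(v\mid\mu)\,\psi(u\mid\mu+v)$.

(b) $\psi(x\mid\mu+u)=\psi(x\mid\mu)$ *if $x\in Q_4$ and $u-x\notin H$.*

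(c) $\int_{Q_4}f_0(x)\{\psi(x\mid\mu+u)-\psi(x\mid\mu)\}\,dx=\tau$.

(d) $\psi(x\mid\mu)=\psi(o\mid\mu^x)$ *for $x\in Q_1$, where $\mu^x$ is the restriction of $\mu$ to $x+Q_2$, translated by $-x$.*

*Proof.* Statement (a) is equivalent to
$$M(\mu+u)M(\mu+v+w)=M(\mu+v)M(\mu+u+w).$$
All four statements therefore hold for data sets, by (3.2), (3.3) and the definition of $H$.

With denominators cleared, each of (a)–(c) reads $\mathrm E\,\Delta(\phi\tilde\phi)^\mu=0$, for a square integrable $\Delta$ that does not involve $\mu$. For (a) and (b) this is as in (2.5). For (c), with $F=\int_{Q_4}f$, one has
$$\Delta=\phi(u)\{F\tilde\phi(w)-\phi(w)\tilde F-\tau\phi(w)\tilde\phi(w)\}.$$
By Lemma 1, $\Delta$ has conditional mean zero given the function $\phi\tilde\phi$ on $Q_3$. Since $(\phi\tilde\phi)^\mu$ is a square integrable function of it, (a)–(c) hold for every $\mu$.

For (d), let $U$ be the disjoint union of $U_1=x+Q_2$ and the closure $U_2$ of $Q_3\setminus U_1$. Put $G(t)=\phi(t)\tilde\phi(t-x)$ on $U_1$ and $G(t)=\phi(t)$ on $U_2$, and let
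$$\Delta=\phi(x)\tilde\phi(w)-\phi(w)\tilde\phi(o).$$
Points of $U_2$ lie outside the window at $x$, so (3.2) gives $\mathrm E\,\Delta G^T=0$ for all data sets $T$ in $U$. The variable $\phi^\mu\tilde\phi^{\mu^x}$ is a function of $G$. By Lemma 1 its product with $\Delta$ has mean zero, which is (d). ∎

**3.4. An orthogonality relation.** The influence of an observation at $y\in Q_3$ is
$$q(y\mid\mu)=\psi(o\mid\mu+y)-\psi(o\mid\mu).$$
It is continuous in $y$, and vanishes outside $H$ by (b). Extend it by zero to $\mathbb R^d$. By (a),
$$\frac{\psi(y\mid\mu+o)}{\psi(y\mid\mu)}=\frac{\psi(o\mid\mu+y)}{\psi(o\mid\mu)}=1+\frac{q(y\mid\mu)}{\psi(o\mid\mu)},\qquad y\in Q_3.\tag{3.4}$$
The set $H$ is open, being the union over data sets $A$ of the sets $\{y:q(y\mid A)\ne0\}$. It is also symmetric. Indeed, if $-y\notin H$, the left side of (3.4) equals one for all $\mu$, by (b), so $y\notin H$.

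Let $v\in Q_3\setminus H$. By (b), the middle member of (3.4) is unchanged when $\mu$ is replaced by $\mu+v$. Consequently, for $x\in Q_1$,
$$\begin{aligned}&\psi(x\mid\mu+o+v)-\psi(x\mid\mu+v)-\psi(x\mid\mu+o)+\psi(x\mid\mu)\\&\qquad=\frac{q(x\mid\mu)}{\psi(o\mid\mu)}\,\{\psi(x\mid\mu+v)-\psi(x\mid\mu)\}.\end{aligned}$$
By (d), the expression in braces is $q(v-x\mid\mu^x)$. The left side vanishes for $x\in Q_4\setminus Q_1$, by (b). Its integral against $f_0$ over $Q_4$ is zero, by (c). Hence
$$\int_{Q_1}f_0(x)\,q(x\mid\mu)\,q(v-x\mid\mu^x)\,dx=0\qquad\text{for all }v\notin H.\tag{3.5}$$
For $v\notin Q_3$ this is trivial, since the integrand vanishes.

**3.5. Ruling out cancellation.** For a continuous function $a$ on $\mathbb R^d$ with compact support, let
$$s(a)=\sup\{x_1:a(x)\ne0\},\qquad s(0)=-\infty.$$
The Titchmarsh–Lions theorem says that, for compactly supported factors, the convex hull of the support of a convolution is the sum of the convex hulls of their supports (Hörmander, 1990, Theorem 4.3.3). In particular
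$$s(a*a')=s(a)+s(a').\tag{3.6}$$
The integral in (3.5) is not a convolution, because $\mu^x$ varies with $x$. We choose $\mu$ to make this variation explicit.

Suppose that $H$ is nonempty. Since it is open and symmetric, $\ell=\sup\{y_1:y\in H\}$ is positive. Fix $y^*\in H$ with $y^*_1>\ell/2$, and a data set $A$ with $q(y^*\mid A)\ne0$.

For $J=\{0,\ldots,k\}^d$ and $z=(z_j)_{j\in J}$, let $\mu_z$ have density
$$1+\sum_{j\in J}z_j\exp(j\cdot t),\qquad t\in Q_3.$$
The measure $A$ is a weak limit of measures with positive continuous densities. By the Stone–Weierstrass theorem, these densities are uniform limits of densities of the displayed form. We can therefore fix $k$ so that $q(y^*\mid\mu_z)\ne0$ for some real $z$ whose density is positive.

Let $\Omega$ be the set of complex $z$ for which the density has positive real part on $Q_3$. It is open and convex, and contains zero. Let $B$ be a data set of one or two points in $Q_5$. The variable $\phi^{\mu_z+B}$ is entire in $z$, and its modulus is $\phi^{\mu_{\operatorname{Re}z}+B}$, whose second moment is locally bounded on $\Omega$, uniformly in $B$. So $M(\mu_z+B)$ is jointly continuous in $z$ and the points of $B$. By Morera's theorem it is holomorphic on $\Omega$.

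On a small polydisc around zero, the denominators in
$$q(y\mid\mu_z)=\frac{M(\mu_z+y+o)}{M(\mu_z+y+w)}-\frac{M(\mu_z+o)}{M(\mu_z+w)}$$
stay away from zero, uniformly in $y\in Q_3$. Near zero there is accordingly an absolutely and uniformly convergent expansion
$$q(y\mid\mu_z)=\sum_\alpha q_\alpha(y)z^\alpha$$
over multi-indices $\alpha=(\alpha_j)_{j\in J}$. The coefficients are continuous and vanish outside $H$, so $s(q_\alpha)\le\ell$.

Put the two fractions for $y=y^*$ over a common denominator. The numerator is holomorphic on $\Omega$ and not identically zero, so it does not vanish identically near zero. Hence $q_\alpha(y^*)\ne0$ for some $\alpha$, and for this index $s(q_\alpha)>\ell/2$.

For $x\in Q_1$, the measures $(\mu_z)^x$ and $\mu_{z(x)}$ agree on $Q_2$, where $z(x)_j=z_j\exp(j\cdot x)$. For small real $z$ they therefore give the same function $q$, by (d) at the origin. Write $E_\beta(x)=\exp(\sum_j\beta_j\,j\cdot x)$, so that $z(x)^\beta=z^\beta E_\beta(x)$. Insert the expansions in (3.5) and collect powers of $z$. For every multi-index $\gamma$,
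$$\sum_{\alpha+\beta=2\gamma}\bigl\{(f_0E_\beta\,q_\alpha)*q_\beta\bigr\}(v)=0\qquad\text{whenever }v_1>\ell.\tag{3.7}$$

Choose $\varepsilon>0$ so small that $s(q_\alpha)-\varepsilon|\alpha|>\ell/2$ for some $\alpha$, where $|\alpha|=\sum_j\alpha_j$. Since $s(q_\alpha)\le\ell$, the function $s(q_\alpha)-\varepsilon|\alpha|$ attains its maximum, at finitely many indices. Let $\gamma$ be the last of them in lexicographic order. Then $2s(q_\gamma)>\ell$.

If $\alpha+\beta=2\gamma$ and $(\alpha,\beta)\ne(\gamma,\gamma)$, then one of $\alpha$ and $\beta$ comes after $\gamma$, and is not a maximiser. As $|\alpha|+|\beta|=2|\gamma|$, it follows that
$$s(q_\alpha)+s(q_\beta)<2s(q_\gamma).$$
There are finitely many such pairs. Their terms in (3.7) thus all vanish on a half-space $\{v_1>\ell'\}$, for some $\ell'$ with $\ell<\ell'<2s(q_\gamma)$.

The remaining term is $(f_0E_\gamma q_\gamma)*q_\gamma$. Since $f_0E_\gamma$ is positive, (3.6) shows that it does not vanish identically on this half-space. This contradicts (3.7). Hence $H$ is empty.

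**3.6. Conclusion.** We now have $\Psi\equiv1$. Applying (3.2) to data sets of one point gives
$$\mathrm E\phi(x)^2=\mathrm E\phi(x)\phi(y)=\mathrm E\phi(y)^2$$
for $x,y\in Q_5$. By continuity, $\phi$ is almost surely constant on $Q_5$.

It follows that $\hat f(\cdot\mid S)/f_0$ is constant on $Q_5$ for every $S$. Let $S$ consist of a data set in $Q_1$ and further points at $3e$, and compare the estimates at $o$ and $-3e$. This shows that $\Psi_n\equiv1$ for each $n\in\mathcal N$.

Thus $\mathrm E\{\phi(x)-\phi(y)\}\phi(u)f^T=0$ for all $x,y,u\in D$, whenever $|T|+1\in\mathcal N$. Lemma 1 removes $T$. Taking $u=x$ and $u=y$ gives $\phi(x)=\phi(y)$ almost surely, and continuity completes the proof of Theorem 1. ∎

## 4. Priors that depend on the sample size.

Both constructions use the familiar device of reweighting a prior so as to cancel a normalising constant in the likelihood.

**4.1. Making the local likelihood exact.** Let $\mathcal X$ be a compact interval with nodes $y_1,\ldots,y_k$. Suppose that the weights $K_j(t)=\bar K((t-y_j)/h)$ are continuous and nonnegative, and sum to one on $\mathcal X$. An example is $\bar K(z)=(1-2|z|)_+$, with nodes $h/2$ apart that include the endpoints.

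At node $j$ take any local model $f_j(t,\theta_j)$ that is positive, continuous in $t$ and measurable in $\theta_j$, and any proper local prior $\pi_j$. Put
$$\lambda_\theta(t)=\prod_jf_j(t,\theta_j)^{K_j(t)},\qquad\Gamma_\theta=\int\lambda_\theta\,dt,\qquad\Lambda_\theta=\sum_j\int K_j(t)f_j(t,\theta_j)\,dt.$$
Let the data have density $\lambda_\theta/\Gamma_\theta$, and for $r\in\{n,n+1\}$ use the prior
$$\Pi_{n,r}(d\theta)\propto\Gamma_\theta^{\,r}\exp(-n\Lambda_\theta)\prod_j\pi_j(d\theta_j).\tag{4.1}$$

**Theorem 2.** *The priors (4.1) are proper, and the following hold for almost every sample of size $n$.*

(i) *Under $\Pi_{n,n}$ the $\theta_j$ are independent given the data, and each has exactly its local posterior, proportional to $L_n(y_j,\theta_j)\pi_j(d\theta_j)$.*

(ii) *Under $\Pi_{n,n+1}$ the Bayes estimate is*
$$\hat f(x\mid S)\propto\prod_j\mathrm E_j\{f_j(x,\theta_j)^{K_j(x)}\},$$
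*where $\mathrm E_j$ refers to the $j$th local posterior. At the nodes it equals Hjort's local Bayes estimate, up to one common factor.*

*Proof.* The inequality between geometric and arithmetic means gives $\Gamma_\theta\le\Lambda_\theta$. So the weight in (4.1) is positive and bounded, and the priors are proper. By (1.1),
$$\exp(-n\Lambda_\theta)\prod_{i=1}^n\lambda_\theta(x_i)=\prod_jL_n(y_j,\theta_j).$$
Prior times likelihood is therefore proportional to $\Gamma_\theta^{\,r-n}\prod_jL_n(y_j,\theta_j)\pi_j(d\theta_j)$. Its integral is proportional to the marginal density of the sample, and is finite almost everywhere. This gives (i).

For (ii), multiply by $\lambda_\theta(x)/\Gamma_\theta$ and integrate. At $x=y_j$ the weight $K_j$ is one and the others are zero. ∎

The fractional powers in (1.1) thus come from a true likelihood. Note that $\pi_j$ is a factor of the global prior, and need not be its marginal. Beyond a function of $\Gamma_\theta$, the weight in (4.1) is $\exp\{-n(\Lambda_\theta-\Gamma_\theta)\}$. This penalises disagreement between overlapping local models, with a strength proportional to $n$.

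**4.2. A moving window with the optimal rate.** The grid can be removed by using a Lévy process. Let $\mathcal X$ be the circle of length one and let $h<1/20$. Let $K$ be symmetric and infinitely differentiable, with support in $[-\frac12,\frac12]$ and integral one. It may take negative values.

Let $\xi$ be the centred Lévy process on $[0,1]$ without Gaussian part whose jumps $-u$, $0<u\le1$, have intensity $h^{-1}u^{-2}\,du$. For bounded measurable $p$,
$$\mathrm E\exp\Bigl(\int p\,d\xi\Bigr)=\exp\Bigl\{\frac1h\int\kappa(p(y))\,dy\Bigr\},\qquad\kappa(t)=\int_0^1\frac{\exp(-tu)-1+tu}{u^2}\,du.\tag{4.2}$$
The function $\kappa$ is finite on the whole line. With differences taken on the circle, put
$$W(x)=\int K((x-y)/h)\,d\xi(y),\qquad\Gamma=\int\exp\{W(x)\}\,dx.$$
Let $\Pi_n$ be the law of $f=\exp(W)/\Gamma$ after the law of $\xi$ has been reweighted in proportion to $\Gamma^{n+1}$. Write $f_n(y)=(nh)^{-1}\sum_iK((x_i-y)/h)$ for the kernel estimator.

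**Theorem 3.** *The prior $\Pi_n$ is regular. At sample size $n$ its Bayes estimate is*
$$\hat f(x\mid S)\propto\exp\Bigl[\frac1h\int\Bigl\{\kappa\Bigl(nhf_n(y)+K\Bigl(\frac{x-y}h\Bigr)\Bigr)-\kappa\bigl(nhf_n(y)\bigr)\Bigr\}\,dy\Bigr].\tag{4.3}$$
*This is local with reach $h$, and has moving-window form on the whole circle.*

*Suppose further that the data come from a positive density $f_*$ that is Hölder of order $\sigma>0$, that the moments of $K$ of orders $1,\ldots,\lfloor\sigma\rfloor$ vanish, and that $h\asymp(\log n/n)^{1/(2\sigma+1)}$. Then*
$$\max_x|\hat f(x\mid S)-f_*(x)|=O_p\bigl((\log n/n)^{\sigma/(2\sigma+1)}\bigr).$$

This is the minimax rate for the sup-norm (Khas'minskii, 1978).

*Proof.* Integration by parts shows that $W$ is smooth, and that its derivatives are integrals of the form in (4.2). So $W(x)$ and $W''(x)$ have exponential moments of all orders, which do not depend on $x$. By Jensen's inequality, $\Gamma$ has all moments and $V=\int|W''|$ has all exponential moments. The reweighting is therefore possible, and by Cauchy–Schwarz $V$ keeps its exponential moments under it.

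Since $W'$ vanishes somewhere on the circle, $|W'|\le V$. Hence $W\ge\max W-\frac12$ on an arc of length $1/(1+V)$, and $\max f\le2(1+V)$. This proves (2.1).

For a data set $T$ of size $n+1$ the powers of $\Gamma$ cancel, and (4.2) gives
$$m(T)\propto\exp\Bigl[\frac1h\int\kappa\Bigl\{\sum_{t\in T}K((t-y)/h)\Bigr\}\,dy\Bigr].\tag{4.4}$$
Taking $T=S+x$ yields (4.3). The integrand there vanishes unless $|y-x|\le h/2$, and $f_n(y)$ uses only data within $h/2$ of $y$. The formula commutes with rotations, so (2.3) and (2.4) hold.

For the rate put $\varepsilon_n=h^\sigma$. The standard bound for kernel estimators is
$$\max|f_n-f_*|=O_p\bigl(h^\sigma+\{\log n/(nh)\}^{1/2}\bigr)=O_p(\varepsilon_n).$$
It follows from Taylor's formula and Bernstein's inequality on a grid of mesh $n^{-3}$. In particular $f_n$ is bounded away from zero with probability tending to one.

As $t\to\infty$,
$$\kappa'(t)=\int_0^t\frac{1-\exp(-u)}{u}\,du=\log t+c_0+O(1/t)$$
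for a constant $c_0$. Hence $\kappa(t+a)-\kappa(t)=a\{\log t+c_0+O(1/t)\}$, uniformly for bounded $a$. With $K_h=h^{-1}K(\cdot/h)$, the exponent in (4.3) is therefore, uniformly in $x$,
$$\log(nh)+c_0+(K_h*\log f_n)(x)+O_p(1/(nh)).$$
Now $\log f_n-\log f_*=O_p(\varepsilon_n)$ uniformly. Also $K_h*\log f_*-\log f_*=O(\varepsilon_n)$, since $\log f_*$ is Hölder of order $\sigma$, and $1/(nh)=o(\varepsilon_n)$. Thus $\hat f\propto f_*\{1+O_p(\varepsilon_n)\}$, and normalising gives the result. ∎

Exponentials of smoothed Lévy noise were used as Cox process intensities by Hellmund, Prokešová and Jensen (2008). Densities of the type (4.4) define the shot-noise-weighted processes of van Lieshout and Molchanov (1998), which extend the model of Widom and Rowlinson (1970). The leading term $\exp(K_h*\log f_n)$ applies the nonlinear smoother of Eggermont and LaRiccia (1995) to the kernel estimator.

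## 5. Supplementary remarks.

**5.1. Finitely many sample sizes do not suffice.** On the circle let $f=K_h*P$, where $P$ is a Dirichlet process with uniform base measure of mass $a$, and $K$ is a continuous probability density supported by $[-\frac12,\frac12]$. This is the prior of Lo (1984), and it is regular and bounded. Up to a factor depending only on $|S|$, $m(S)$ is the sum over partitions of $S$ of
$$\prod_{\text{blocks }B}a\,(|B|-1)!\int\prod_{t\in B}K_h(t-y)\,dy.$$
Link two points when they are within $h$ of each other. The sum factorises over the connected components, as in Baddeley, van Lieshout and Møller (1996). The Bayes estimate thus has moving-window form with reach $nh$.

With $h=b/N$, conditions (2.3) and (2.4) hold with reach $b$ for all $n\le N$. So the ample set in Theorem 1 cannot be replaced by any finite set. We do not know what happens for infinite sets with $\sum1/n<\infty$.

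**5.2. The window must move.** Divide $[0,1]$ into $k$ equal cells. For $j<k$ let $a_j(t)$ equal $\sin(2\pi kt)$ on cell $j$, equal $\sin(4\pi kt)$ on cell $j+1$, and vanish elsewhere. With independent $\theta_j$, uniform on $[-\frac12,\frac12]$, form the Riesz-type product
$$f(t)=\prod_{j<k}\{1+\theta_ja_j(t)\}.$$
It integrates to one, since on each cell the two sines have mean zero and are orthogonal. The prior is regular and bounded.

The likelihood factorises over $j$, and the posterior of $\theta_j$ uses only cells $j$ and $j+1$. The Bayes estimate is therefore local with reach $2/k$ at every sample size. Condition (2.4) cannot be dropped from Theorem 1.

**5.3. Agreement between the nodes.** Theorem 2(ii) reproduces the local estimate only at the nodes, and in general it cannot be reproduced everywhere. Hjort's local constant estimators have the form
$$g(x\mid S)=a(x)+\sum_{t\in S}k(x,t),\qquad a>0.$$
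Suppose that $k(x,t)$ is positive for $|x-t|<b$ and zero for $|x-t|>b$, and that the interval has length at least $6b$. Then no prior with finite $m$ has $\hat f(\cdot\mid S)\propto g(\cdot\mid S)$ for all $S$, even at a single sample size $n\ge2$.

To see this, take $x,y$ near the centre with $0<|x-y|<b$, and $w$ more than $b$ from both. For $|T|=n-1$, the three cyclic ratios of $m(T+x+y)$, $m(T+y+w)$ and $m(T+w+x)$ multiply to one. Expressing them through $g$ gives
$$k(x,y)\,g(y\mid T)=k(y,x)\,g(x\mid T).$$
Moving a point of $T$ from $w$ into the interior of the window at $x$, but outside the window at $y$, changes only the right side. This is a contradiction.

**5.4. What is not covered.** Theorem 1 concerns the density from which the data are drawn. Under a Dirichlet process prior the posterior mean of the smoothed quantity $K_h*P$ is a moving-window estimator, as in Section 2.2 of Hjort (1996), but there the data come from the discrete $P$. Estimators that also fit a global parameter, such as his two-stage ones, are not local in the sense of (2.3).

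The theorem is about exact locality, and does not prevent distant data from having very small influence. Positivity of $f$ is essential to Section 3.3, and we do not know whether the conclusion holds for priors whose densities may vanish.
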